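# Weisfeiler and Leman Count Cards: Why Expressive Lottery Tickets Must See Their Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

An expressive lottery ticket is a sparse subnetwork of a random graph neural network (GNN) that distinguishes the same graphs as the Weisfeiler-Leman (WL) test. Existing guarantees obtain such tickets by random pruning, so their masks work equally well when the weights are redrawn. We ask whether any mask survives this reinitialization when the activation is ReLU, and we determine the price.

To match $k\le n^{0.99}$ WL iterations on graphs with at most $n$ nodes, a mask that is independent of the weights needs $n^{\Theta(k)}$ neurons per message-passing layer. The lower bound holds on one explicit pair of graphs, for every mask and at every depth. In contrast, a rule that reads the weights and never sees the data succeeds on a dataset with $N$ nodes at width $O(\log k+\log\log N)$. At polynomial size, a mask needs $\Theta(k\log n)$ bits of information about the weights. Our main tool is a data processing inequality for random ReLU layers with an arbitrary sparsity pattern.

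## 1 Introduction

Message-passing GNNs distinguish at most the graphs that the 1-WL test distinguishes, and the Graph Isomorphism Network (GIN) attains this limit for suitable weights (Xu et al., 2019; Morris et al., 2019). If two graphs of different classes receive the same embedding, no classifier can label both correctly.

The Lottery Ticket Hypothesis (LTH) concerns sparse subnetworks of a random network that do as well as the whole (Frankle & Carbin, 2019). Its defining control experiment is *reinitialization*: keep the mask, redraw the weights, and see whether the advantage disappears. This separates a lucky draw from a good architecture.

Kummer et al. (2025) connect the two subjects through their Strong Expressive Lottery Ticket Hypothesis (SELTH), which asks for sparse initializations that match 1-WL. They find experimentally that expressivity before training predicts accuracy after training. Their proof uses injective activations and draws the mask independently of the weights, while their experiments use ReLU. This suggests applying the control experiment to expressivity. *Can a ReLU ticket owe its expressivity to its mask alone?* The question goes beyond random pruning, since a mask can encode bottlenecks, parallel branches and complete knowledge of the data.

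### 1.1 Related Work

Kummer et al. (2026) extend SELTH to relational and temporal GNNs. They give a logarithmic sufficient width for Bernoulli masks and regard their restriction on the activation as technical. For GIN, our results show that it cannot be relaxed to admit ReLU.

Malach et al. (2020) and Pensia et al. (2020) show that pruning can approximate a given target network. Their masks read the weights, and our selection rule follows the idea of Malach et al. Ferré et al. (2026) separate neuron pruning from weight pruning in that setting. Frankle et al. (2021) observe that several methods for pruning at initialization are insensitive to reinitialization. Kumar et al. (2024) derive barriers from the mutual information between the mask and the *data*. We bound the information between the mask and the *weights*.

With analytic non-polynomial activations, width one suffices to match 1-WL (Amir et al., 2023; Bravo et al., 2024). For ReLU, Aamand et al. (2022) give networks of polylogarithmic size with designed, partly random weights, using the triangle waves of Telgarsky (2016). We also hash by folding an interval, but need a construction that tolerates a constant relative error in every parameter. Closest to our lower bound, Davidson & Dym (2025) show that random ReLU sums rarely separate nearby multisets with equal means. Their examples use real-valued features that approach one another, in a fixed dense architecture. We use the same cancellation, but our labels are one-hot and the architecture is adversarial.

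Our proof is an oversmoothing argument. Unlike Oono & Suzuki (2020), we assume no bound on the weight norms. The sign-flip symmetry that we use appears for a single input in Hanin & Nica (2020), and Hanin & Rolnick (2019) count activation changes along lines.

### 1.2 Contribution

We prove a lower bound on expressive tickets that holds for every mask independent of the weights (Theorem 3.1). We know of no earlier bound of this kind. One fixed mask matches it up to the constant in the exponent (Theorem 3.3). A mask that reads the weights needs only logarithmic width (Theorem 3.4). Finally, we determine up to a constant factor how much such a mask must know about the weights (Theorem 3.5).

## 2 Preliminaries

Graphs are finite, simple and undirected. Node labels come from a fixed alphabet of size $d\ge2$ and are one-hot encoded as $h_v^{(0)}$. Constants in upper bounds may depend on $d$. Logarithms are to base 2.

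**The Weisfeiler-Leman algorithm.** The color of a node at iteration $0$ is its label. Its color at iteration $t$ is the pair of its previous color and the multiset of its neighbors' previous colors. We write $G\not\simeq_{\mathrm{WL}^{(k)}}H$ if the color histograms of $G$ and $H$ differ at iteration $k$.

**Graph isomorphism networks.** A GIN with $T$ message-passing (MP) layers computes

$$h_v^{(t)}=\mathrm{MLP}^{(t)}\Big((1+\epsilon)h_v^{(t-1)}+\sum_{u\in N(v)}h_u^{(t-1)}\Big),\qquad \Phi(G)=\Big\Vert_{t=0}^{T}\sum_{v\in V(G)}h_v^{(t)},$$

where $\Vert$ is concatenation. We fix $\epsilon=1/2$. Each MLP has $L$ layers $x\mapsto\sigma(Wx+b)$ of width $m$, with $\sigma(x)=\max(x,0)$. For all parameters, the values computed at $v$ in $\mathrm{MLP}^{(t)}$ depend only on the color of $v$ at iteration $t$.

**Initializations and masks.** An initialization is *admissible* if all weights and biases are independent and each is either zero or has a symmetric log-concave density. This covers centered Gaussian and uniform laws, with an arbitrary scale for each parameter. The *standard* initialization draws every parameter from $\mathcal N(0,1)$.

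A mask sets some parameters to zero, giving a network $\widehat\Phi$. It is *weight-blind* if it is independent of the initial parameters. It may depend on the data in any way. After reinitialization, every mask is weight-blind.

We call $\widehat\Phi$ *$k$-expressive* on a set of graphs $D$ if $\widehat\Phi(G)\ne\widehat\Phi(H)$ for all $G,H\in D$ with $G\not\simeq_{\mathrm{WL}^{(k)}}H$.

## 3 Expressivity and Reinitialization

All proofs are in Appendix A.

### 3.1 Weight-Blind Tickets

Our hard instance consists of two labelings of one graph. Kummer et al. (2025) call such graphs structurally isomorphic and feature-divergent.

**Theorem 3.1 (No small mask survives reinitialization).** *There is an absolute constant $C_0$ with the following property. For all $k\ge1$ and $n\ge C_0k$, there are two labelings $G,H$ of a graph with at most $n$ nodes such that $G\not\simeq_{\mathrm{WL}^{(k)}}H$ and*

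$$\Pr\big[\widehat\Phi(G)\ne\widehat\Phi(H)\big]\le mL\,(C_0k/n)^k$$

*for all $m,L,T$, every admissible initialization and every weight-blind mask.*

The embeddings coincide exactly, so higher numerical precision does not help. For $k=\lfloor n/(2C_0)\rfloor$, constant success probability requires $mL\ge2^{\Omega(n)}$.

For Gaussian parameters the constants are explicit. Inequality (4) below gives two graphs on 8,400 nodes that 1-WL separates in ten iterations. With a million neurons per MLP, no weight-blind mask separates them with probability 1%.

The difficulty is that a mask may create narrow parts, where no law of large numbers applies. The next lemma needs none. We say that a real function *separates* two points if it is positive at exactly one of them.

**Lemma 3.2 (Data processing for ReLU layers).** *Let $\xi_0,\dots,\xi_m\in\mathbb R$ and $w_1,\dots,w_m\in\mathbb R^{1+\ell}$ be independent and symmetrically distributed. Let $\chi_1,\dots,\chi_m\in\{0,1\}$ be further independent fair bits. For $z=(z_0,\dots,z_\ell)$, put*

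$$F(z)=\xi_0z_0+\sum_{i=1}^m\xi_i\,\sigma(w_i\cdot z),\qquad \widetilde F(z)=\xi_0z_0+\sum_{i=1}^m\xi_i\chi_i\,(w_i\cdot z).$$

*For all fixed $x,y$, we have $\Pr[F\text{ separates }x,y]\le\Pr[\widetilde F\text{ separates }x,y]$.*

Thus a random ReLU layer separates no better than a random linear layer with dropout. No constant is lost, so the lemma can be iterated through an MLP of any depth. On our graphs, each aggregation shrinks the total angle between node embeddings by a factor $O(k/n)$, and the lemma prevents the MLPs from undoing this. Once all nodes share an activation pattern, the network commutes with averaging and the readout gains nothing new.

The exponent in Theorem 3.1 has the right order.

**Theorem 3.3 (A matching weight-blind mask).** *There is a constant $C_1$ such that for $n\ge2$ and $k\le n$ there is $L=O(\log n)$ with the following property. For $T=k$ and every $m\ge n^{C_1k}$, one fixed mask makes the standard initialization $k$-expressive on all graphs with at most $n$ nodes, with probability at least $1-2^{-n}$.*

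Hence, for fixed $\eta>0$ and $k\le n^{1-\eta}$, the best weight-blind masks need $n^{\Theta(k)}$ neurons per MLP.

### 3.2 Tickets That See Their Weights

**Theorem 3.4 (Data-free SELTH for ReLU).** *Let $N\ge2$, $k\ge1$ and $0<\delta\le1/2$. There are $L=O(\log(kN/\delta))$, $m=O(\log(kL/\delta))$ and a pruning rule for the standard initialization with $T=k$ such that:*

1. *The rule reads only the initial parameters and keeps at most three neurons per layer.*
2. *For every dataset $D$ with at most $N$ nodes in total, $\widehat\Phi$ is $k$-expressive on $D$ with probability at least $1-\delta$.*
3. *The mask has entropy $O(kL)$.*

On the pair from Theorem 3.1, this ticket succeeds with probability at least $1-\delta$. After reinitialization it succeeds with probability at most $3L(C_0k/n)^k$.

### 3.3 The Information in a Mask

**Theorem 3.5 (Size versus information).** *Let $G,H$ be as in Theorem 3.1. Suppose that an arbitrary pruning procedure, applied to an admissible initialization, achieves $\widehat\Phi(G)\ne\widehat\Phi(H)$ with probability at least $1/2$. Then the mutual information $I$ between the mask and the initial parameters satisfies*

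$$\log(mL)+2I+2\ \ge\ k\log\frac{n}{C_0k}.$$

For $k\le n^{1-\eta}$, the right-hand side is $\Theta(k\log n)$. Either resource can pay this price. Theorem 3.3 has $I=0$ and $\log(mL)=O(k\log n)$. On datasets of polynomial size, Theorem 3.4 has polylogarithmic $mL$ and $I=O(k\log n)$.

### 3.4 Generality and Limitations

The proof of Theorem 3.1 works for every $\epsilon\in[0,1]$. Its graphs are regular, so it also covers ReLU graph convolutional networks with sum readout, which there amount to $\epsilon=0$, $L=1$ and rescaled weights.

The hard graphs are dense, and we make no claim about typical molecules. The lower bound does not cover normalization layers or correlated initializations. The upper bounds use MLPs of logarithmic depth with random biases. All results concern expressivity at initialization. Kummer et al. (2025) observe that training rarely restores lost expressivity, but we do not prove this.

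## 4 Conclusion

For ReLU GINs, a mask alone cannot guarantee expressivity unless the network has size $n^{\Omega(k)}$, for $k\le n^{1-\eta}$. Knowledge of the data does not remove this cost, whereas $O(k\log n)$ bits about the weights do. It remains open whether the same bounds hold at bounded degree, and whether gradient descent can escape them.

## A Proofs

### A.1 Proof of Lemma 3.2

It suffices to show

$$\Pr[F(x)\le0<F(y)]\le\Pr[\widetilde F(x)\le0<\widetilde F(y)],$$

since we can add the same inequality with $x$ and $y$ exchanged.

For $i\ge1$, replace $(\xi_i,w_i)$ by $(\tau_i\xi_i,\tau_iw_i)$ with independent uniform signs $\tau_i$. This preserves the law of $F$. Now condition on all $\xi_i$ and $w_i$. Put $z(s)=x+s(y-x)$ and $g_i(s)=w_i\cdot z(s)$. Let $J$ be the set of $i$ for which the affine function $g_i$ is not identically zero. Along the segment, $F$ becomes

$$F_\tau(s)=\xi_0z_0(s)+\sum_{i\in J}\xi_ig_i(s)\,\mathbf 1[\tau_ig_i(s)>0],$$

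with $\tau$ uniform in $\{\pm1\}^J$. Similarly, $\widetilde F$ becomes the affine function $f_A(s)=\xi_0z_0(s)+\sum_{i\in A}\xi_ig_i(s)$, with $A$ a uniform subset of $J$. So we need only an injection

$$\{\tau:F_\tau(0)\le0<F_\tau(1)\}\longrightarrow\{A:f_A(0)\le0<f_A(1)\}.$$

Given $\tau$ in the first set, let $s^*\in[0,1)$ be the last zero of $F_\tau$ in $[0,1]$. Each $g_i$ with $i\in J$ has a constant nonzero sign immediately to the right of $s^*$. Let $A$ consist of those $i$ for which this sign is $\tau_i$. Immediately to the right of $s^*$ we have $f_A=F_\tau>0$. By continuity, $f_A$ vanishes at $s^*$, and so it has positive slope. Hence $A$ lies in the second set.

The set $A$ determines $s^*$ as the unique zero of $f_A$. Together, $s^*$ and $A$ determine every $\tau_i$. The map is therefore injective. ∎

### A.2 Proof of Theorem 3.1

**The graphs.** Let $q=4k+2$ and $r\ge2$. Take the complement of $r$ disjoint cycles, each with positions $\mathbb Z_q$. In $G$, mark positions $0$ and $2k$ of every cycle. In $H$, mark positions $0$ and $2k+1$. Marked nodes receive one label and all other nodes a second label.

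**Lemma A.1.** *The color histograms of $G$ and $H$ agree at iterations $t<k$ and differ at iteration $k$.*

*Proof.* Consider first the cycles without complementation. For $t<k$, a ball of radius $t$ contains at most one mark. Both labeled cycles have two marked nodes and four nodes at each distance $1,\dots,t$ from a mark, so their histograms agree. From position $k$ of the first cycle, two walks of length $k$ end at a mark and no shorter walk does. The color at iteration $k$ records this property, and no node of the second cycle has it.

By induction on $t\le k$, complementation does not change which nodes of the two graphs share a color. Indeed, the histograms at iteration $t-1$ agree. Given a node's own color, the color multisets of its neighbors and of its non-neighbors therefore determine each other, by the same rule in both graphs. ∎

By symmetry, an embedding depends only on the position $v\in\mathbb Z_q$. Aggregation sends a family $(x_v)$ to

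$$y_v=rS+\epsilon x_v-x_{v-1}-x_{v+1},\qquad S=\sum_{u\in\mathbb Z_q}x_u.\tag{1}$$

It multiplies the mean by $\omega=rq+\epsilon-2$.

**Aggregation contracts angles.** Let $\theta(x,y)$ be the angle between $x$ and $y$, with $\theta(0,0)=0$ and $\theta(0,y)=\pi/2$ for $y\neq0$. Then $\theta/\pi$ is the probability that a standard Gaussian linear form separates the two points, so $\theta$ satisfies the triangle inequality.

**Lemma A.2.** *If all $x_v$ have nonnegative entries, then (1) satisfies*

$$\sum_{u,v}\theta(y_u,y_v)\le\frac{6\pi}{r-1}\sum_{u,v}\theta(x_u,x_v).$$

*Proof.* Assume $S\ne0$, since otherwise all vectors vanish. Let $\Pi$ be the orthogonal projection onto $S^\perp$. We claim that every nonnegative vector $z$ satisfies

$$\sum_v\|\Pi x_v\|\le2\|S\|\sum_v\theta(x_v,z).\tag{2}$$

Nonnegativity gives $\|x_v\|\le\|S\|$, which proves (2) for $z=0$. Otherwise, write $x_v=\alpha_vz+e_v$ with $e_v\perp z$. Then $\alpha_v\ge0$ and $\|e_v\|\le\|S\|\theta(x_v,z)$. From $\Pi S=0$ we obtain $(\sum_v\alpha_v)\|\Pi z\|\le\sum_v\|e_v\|$. Thus $\sum_v\|\Pi x_v\|\le2\sum_v\|e_v\|$, which proves (2).

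Entrywise, $y_v\ge(r-1)S$. Using $\theta\le\frac\pi2\sin\theta$ on $[0,\pi/2]$, we get

$$\sum_v\theta(y_v,S)\le\frac\pi2\sum_v\frac{\|\Pi y_v\|}{\|y_v\|}\le\frac\pi2\cdot\frac{3\sum_v\|\Pi x_v\|}{(r-1)\|S\|}\le\frac{3\pi}{r-1}\sum_v\theta(x_v,z).$$

Sum this over the $q$ choices $z=x_u$. The lemma follows from $\sum_{u,v}\theta(y_u,y_v)\le2q\sum_v\theta(y_v,S)$. ∎

**Probes.** A *probe* is a random vector $\xi$ with independent coordinates, each zero or symmetric log-concave. Let $d_\xi(x,y)$ be the probability that $z\mapsto\xi\cdot z$ separates $x$ and $y$.

We use two standard facts (Lovász & Vempala, 2007, Section 5; Klivans et al., 2009). First, products and linear images of log-concave laws are log-concave. Second, there are absolute constants $c,C>0$ such that every isotropic log-concave density $f$ on $\mathbb R^2$ satisfies $f(z)\ge c$ for $\|z\|\le1/9$ and $f(z)\le Ce^{-c\|z\|}$ for all $z$.

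Let $\lambda$ be the vector of standard deviations of $\xi$, and let $\odot$ be the entrywise product. There are absolute constants $c_1,c_2>0$ such that, for nonnegative $x,y$,

$$c_1\,\theta(\lambda\odot x,\lambda\odot y)\le d_\xi(x,y)\le c_2\,\theta(\lambda\odot x,\lambda\odot y).\tag{3}$$

To see this, write $\xi=\lambda\odot\zeta$ with $\zeta$ symmetric, isotropic and log-concave. If $\lambda\odot x$ and $\lambda\odot y$ are linearly dependent, then $d_\xi=\theta/\pi\in\{0,1/2\}$. Otherwise, separation means that the projection of $\zeta$ onto their span lies in one of two sectors of angle $\theta$. Integrating the density bounds over these sectors gives (3).

Put $K=6\pi c_2/c_1$ and $\kappa=K/(r-1)$. We will choose $r$ so that $\kappa\le1/2$.

**A potential.** Condition on the mask. Since it is weight-blind, the masked parameters are again admissible. Fix one of the two graphs. Prepend a coordinate equal to $1$ to every hidden vector, so that biases become weights. For the random family $X=(x_v)_{v\in\mathbb Z_q}$ at any stage of the forward pass, define

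$$\Lambda(X)=\sup_{\xi}\ \mathbb E_X\sum_{u,v}d_\xi(x_u,x_v).$$

The supremum ranges over laws of probes and stands outside the expectation. Initially $\Lambda\le q(q-1)$.

*Aggregation multiplies $\Lambda$ by at most $\kappa$.* The map (1) commutes with entrywise multiplication by $\lambda$. So (3) and Lemma A.2 give $\sum d_\xi(y_u,y_v)\le\kappa\sum d_\xi(x_u,x_v)$ for every probe. The map turns the constant coordinate into $\omega$. Resetting it to $1$ leaves $\Lambda$ unchanged, because rescaling a coordinate of a probe gives a probe.

*An MLP layer does not increase $\Lambda$.* Its masked rows $w_1,\dots,w_m$ are independent of its input $X$. Given a probe $\xi$ for its output, apply Lemma 3.2 conditionally on $X$. Each separation probability is at most that of the linear form with coefficient vector

$$\xi'=(\xi_0,0,\dots,0)+\sum_{i\ge1}\xi_i\chi_iw_i.$$

Conditionally on $(\xi_i,\chi_i)_{i\ge1}$, the coordinates of $\xi'$ are independent, symmetric and log-concave. So $\xi'$ is a mixture of probes and is independent of $X$. The expected number of ordered pairs that it separates is therefore at most $\Lambda(X)$.

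It follows that $\Lambda\le q(q-1)\kappa^t$ at the input of every layer of $\mathrm{MLP}^{(t)}$.

**Mixed neurons.** Call a neuron *mixed* on a graph if its preactivation is positive at some but not all nodes. A mixed neuron separates at least $2(q-1)$ ordered pairs of positions. Its row is a probe independent of its input. Hence a neuron of $\mathrm{MLP}^{(t)}$ is mixed with probability at most $q\kappa^t/2$.

Suppose that for all $t\ge k$, no neuron of $\mathrm{MLP}^{(t)}$ is mixed on $G$ or on $H$. ReLU commutes with averaging over numbers that are all positive or all nonpositive. In each graph, the mean embedding therefore satisfies

$$\bar h^{(t)}=\mathrm{MLP}^{(t)}\big(\omega\,\bar h^{(t-1)}\big)\qquad(t\ge k).$$

By Lemma A.1, the means in $G$ and $H$ agree for $t<k$. So they agree for all $t$, and $\widehat\Phi(G)=\widehat\Phi(H)$. A union bound over both graphs, all $mL$ neurons of each MLP and all $t\ge k$ gives

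$$\Pr\big[\widehat\Phi(G)\ne\widehat\Phi(H)\big]\le qmL\sum_{t\ge k}\kappa^t\le2q\,mL\Big(\frac K{r-1}\Big)^k.\tag{4}$$

For Gaussian parameters, the whole argument needs only Gaussian probes. Then $c_1=c_2=1/\pi$, and (4) holds with $K=6\pi$. The example in Section 3.1 has $k=10$ and $r=200$.

Finally, put $C_0=144K$ and $r=\lfloor n/q\rfloor$. For $n\ge C_0k$ we have $r-1\ge n/(12k)$, so $\kappa\le1/2$. Since $2q\le12^k$, inequality (4) proves the theorem. ∎

### A.3 A Template That Tolerates Errors

Both upper bounds use one GIN with $k$ MP layers and width at most three. Each of its parameters has a nonzero *nominal value* $\nu$. A number $w$ *fits* that parameter if $w/\nu\in[1,1.01]$.

Fix an integer $B\ge1$. Each MLP has $L=22B+1$ layers, arranged as follows. Every coefficient shown, including each implicit $\pm1$, is the nominal value of a separate parameter.

1. **Entry** (one layer). The neuron $x$ is $\sigma$ of the sum of the input coordinates. There are $d$ of these in the first MLP and one in each later MLP.
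2. **Shrinking** ($2B$ layers). Repeat $x\leftarrow\sigma(x/2)$. A second neuron starts as $y=\sigma(1/2)$ in the first of these layers and then follows $y\leftarrow\sigma(y/2)$.
3. **Folding** ($6B$ folds of three layers). Each fold computes
$$\begin{aligned}
x'&=\sigma(x),& y'&=\sigma(y),& p&=\sigma(x-\tfrac12),\\
x''&=\sigma(\tfrac18+\tfrac32x'-3p),& y''&=\sigma(y'),& z&=\sigma(y'-p),\\
x&\leftarrow\sigma(x''),& y&\leftarrow\sigma(y''+\tfrac1{100}z).
\end{aligned}$$
4. **Growing** ($2B$ layers). Repeat $y\leftarrow\sigma(2y)$. The output is $y$.

The $x$ neurons iterate an expanding tent map. The $y$ neurons record, as a product, which branch was taken at each fold.

In the *fitted template*, the parameters are independent standard Gaussians, each conditioned to fit. Only finitely many nominal values occur, so all their densities are bounded by an absolute constant $R\ge1$.

**Lemma A.3 (Sparse polynomials are rarely small).** *Let $\zeta_1,\zeta_2,\dots$ be independent variables in $[1,2]$ with densities at most $2R$. Let $f\ne0$ be a multilinear polynomial with at most $s$ monomials and coefficients in $\frac12\mathbb Z$. With $a=\log(12R)$, every $\varrho>0$ satisfies*

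$$\Pr[|f(\zeta)|<\varrho]\le\sqrt{2\varrho}\;s^{a}.$$

*Proof.* For $(\alpha,\beta)\ne(0,0)$, we have

$$\mathbb E|\alpha+\beta\zeta_j|^{-1/2}\le12R\,\max(|\alpha|,|\beta|)^{-1/2}.\tag{5}$$

If $|\alpha|\ge4|\beta|$, this follows from $|\alpha+\beta\zeta_j|\ge|\alpha|/2$. Otherwise, use $|\beta|\ge\max(|\alpha|,|\beta|)/4$ and $\int_1^2|t-t_0|^{-1/2}dt\le2\sqrt2$, which holds for every $t_0$.

We show $\mathbb E|f(\zeta)|^{-1/2}\le\sqrt2\,s^a$ by induction on the number of monomials. A single term has absolute value at least $1/2$. If there are several, some variable $\zeta_j$ occurs in some but not all of them. Write $f=f_0+\zeta_jf_1$, where $f_0,f_1$ are nonzero and do not involve $\zeta_j$. One of them has at most $s/2$ monomials. Integrating over $\zeta_j$ with (5) and then applying the induction hypothesis to that one gives the bound $12R\sqrt2(s/2)^a=\sqrt2\,s^a$. Markov's inequality finishes the proof. ∎

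**Lemma A.4 (The fitted template is expressive).** *There is a constant $C$ such that the following holds for $N\ge2$, $0<\delta\le1/2$ and $B\ge C\log(kN/\delta)$. On any dataset with at most $N$ nodes in total, the fitted template is $k$-expressive with probability at least $1-\delta$.*

*Proof.* Take $C$ large enough that $2^{B/2}\ge2N$.

*Ranges.* After shrinking, $y$ lies in $2^{-2B}[1,1.01^{2B}]$. Each fold multiplies $y$ by a factor in $[1,1.01^4]$. Since $1.01^{28}<\sqrt2$, every MLP output lies in $[1,2^{B/2}]$. For the same reason, the positive term in the preactivation of $z$ is always at most $2^{-B}$. Every entry neuron has its value in $[0,2N\cdot2^{B/2}]\subseteq[0,2^B]$. Shrinking multiplies this value by a factor in $[2^{-2B},2^{-B}]$ that is common to all nodes. So folding starts with $x\in[0,1]$.

*Expansion.* A fold maps $x$ to $w'\sigma\big(\beta+\alpha x-\gamma\,\sigma(wx-u)\big)$, where

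$$w,w'\in[1,1.01],\quad \alpha\in[1.5,1.531],\quad \beta\in[0.125,0.127],\quad \gamma\in[3,3.03],\quad u\in[0.5,0.505].$$

The argument of the outer $\sigma$ is concave, is positive at $0$ and at $1$, and has maximum below $0.91$. So a fold maps $[0,1]$ into itself. On each of the intervals $\{p=0\}$ and $\{p>0\}$, it is affine with slope of absolute value at least $1.46$.

*Good events.* Let $E_t$ be the event that any two nodes with different colors at iteration $t$ have entry values in $\mathrm{MLP}^{(t)}$ at distance at least $2^{-B}$. Let $U_t$ be the event that $p\notin(0,2^{-B})$ at every node and every fold of this MLP. The threshold $u$ is independent of $wx$, so $U_t$ fails with probability at most $6BNR\,2^{-B}$.

For a color $c$ at iteration $t$, let $s_j(c)=1$ if $p=0$ at fold $j$, and let $s_j(c)=0$ otherwise. On $E_t$, different colors have different bit strings. Otherwise their distance, which is at least $2^{-3B}$ after shrinking, would grow by a factor of at least $1.46^{6B}>2^{3B}$ inside $[0,1]$.

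*Colors become monomials.* On $U_t$, we have $z=0$ whenever $p>0$. Thus fold $j$ multiplies $y$ by $A_j\zeta_j^{s_j(c)}$, where $\zeta_j=1+g_j\phi_j$. Here $g_j$ is the parameter with nominal value $1/100$. The numbers $A_j\ge1$ and $\phi_j\in[1.01^{-2},1.01]$ depend only on other parameters of that fold. Consequently, the output for color $c$ is

$$h_c^{(t)}=A\prod_{j=1}^{6B}\zeta_j^{\,s_j(c)},$$

where $A\ge1$ depends on neither $c$ nor the $g_j$.

Condition on all parameters except the $g_j$ of this MLP. This fixes $E_t$, $U_t$, $A$ and all bit strings. The $\zeta_j$ remain independent, lie in $[1,2]$ and have densities at most $2R$. There are at most $N$ colors. By Lemma A.3, on $E_t\cap U_t$ every fixed nonzero vector $\mu$ with entries in $\frac12\mathbb Z$ satisfies

$$\Pr\Big[\Big|\sum_c\mu_ch_c^{(t)}\Big|<2^{-B}\Big]\le\sqrt2\,N^a\,2^{-B/2}.\tag{6}$$

*Union bound.* The aggregate of a node in MP layer $t+1$ is a combination of the $h_c^{(t)}$ with coefficients in $\frac12\mathbb Z$. The only non-integer coefficient belongs to the node's own color, so the coefficients determine its color at iteration $t+1$. The entry weight is at least $1$. Hence $E_{t+1}$ holds unless one of at most $N^2$ events of the form (6) occurs.

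The same bound applies to $E_1$. There, a difference of entry values is a nonzero linear polynomial in the entry weights, and Lemma A.3 applies directly. For $t=k$, apply (6) to the at most $N^2$ nonzero differences of color histograms of graphs in the dataset. This separates their readouts. The total failure probability is at most

$$(k+1)\sqrt2\,N^{a+2}\,2^{-B/2}+6kBNR\,2^{-B},$$

which is at most $\delta$ for large enough $C$. ∎

A template neuron has at most $\max(d,3)$ parameters. Independent standard Gaussians therefore fit all of them with probability at least some constant $p_0=p_0(d)>0$.

### A.4 Proof of Theorem 3.3

Apply Lemma A.4 with $N=2n$ and $\delta=1/2$, so that $L=O(\log n)$. Let the mask consist of $\lfloor m/3\rfloor$ copies of the template's wiring, which share only the input labels. The copies have independent parameters and occupy separate coordinates of the readout.

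Fix $G\not\simeq_{\mathrm{WL}^{(k)}}H$. All parameters of a given copy fit with probability at least $p_0^{3kL}$. Conditionally on this event, the copy is a fitted template and distinguishes $G$ and $H$ with probability at least $1/2$. Thus each copy succeeds with probability at least $n^{-C'k}$ for a constant $C'$.

There are $2^{O(n^2)}$ pairs of labeled graphs with at most $n$ nodes. The probability that some pair is missed by all copies is at most

$$2^{O(n^2)}\exp\big(-\lfloor m/3\rfloor\,n^{-C'k}\big).$$

This is at most $2^{-n}$ for $m\ge n^{C_1k}$ and large enough $C_1$. ∎

### A.5 Proof of Theorem 3.4

Apply Lemma A.4 with failure probability $\delta/2$. In each layer, reserve a separate group of $\lfloor m/3\rfloor$ neurons for each template neuron. Process the layers in order. From each group, select the first neuron whose weights from the previously selected parents, and whose bias if one is required, all fit. Prune all other parameters. If some group contains no such neuron, stop and prune everything.

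Each search examines fresh parameters. Some search fails with probability at most $3kL(1-p_0)^{\lfloor m/3\rfloor}$, which is at most $\delta/2$ for a suitable $m=O(\log(kL/\delta))$. The success probability of a search does not depend on the values selected earlier. Conditionally on all searches succeeding, the retained parameters therefore have exactly the law of the fitted template. This proves the first two claims.

The mask is determined by at most $3kL$ selected indices, recorded as $0$ from the first failure onward. Each index is a nonnegative integer with mean at most $1/p_0$, so its entropy is at most $\log(e(1+1/p_0))$. Subadditivity of entropy gives the third claim. ∎

### A.6 Proof of Theorem 3.5

Let $P\ge1/2$ be the probability of $\widehat\Phi(G)\ne\widehat\Phi(H)$ under the joint law of the mask and the parameters. Let $Q$ be its probability under the product of the two marginals. Under the product law the mask is weight-blind, so Theorem 3.1 gives $Q\le mL(C_0k/n)^k$.

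The mutual information is the relative entropy of the joint law with respect to the product law. Passing to the indicator of our event cannot increase relative entropy. Hence

$$I\ \ge\ P\log\frac PQ+(1-P)\log\frac{1-P}{1-Q}\ \ge\ \frac12\log\frac1Q-1.$$

Substituting the bound on $Q$ proves the theorem. ∎
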